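\documentclass[aps,prx,preprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}{\mathrm{h}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Logarithmic entropy wells of random walks with shrinking steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The endpoint of an unbiased random walk with steps $\pm\lambda^{-k}$ is distributed according to a Bernoulli convolution. For almost every $\lambda\in(1,2)$ its Shannon entropy $S$ stays finite as the spatial resolution is refined, but at special values, such as the golden ratio, it tends to $-\infty$. We determine the shape of the resulting wells in the entropy landscape. On any compact subinterval of $(1,2)$, we prove that averaging the fully resolved entropy over a parameter window of width $\epsilon$ gives the entropy coarse-grained at the spatial scale $\epsilon$, with an error bounded uniformly over all windows. A parameter at which the distribution has dimension $1-D<1$ therefore lies at the bottom of a well with averaged profile $D\ln\epsilon$, to leading order. For $q>0$, we show that $e^{-qS}$ is integrable near a parameter if and only if $qD<1$. The wells are also sparse: in the same subinterval, the parameters with $D$ above a fixed positive threshold can be covered by a number of intervals of length $\epsilon$ that is polynomial in $\ln(1/\epsilon)$. The proofs use the spread of velocities $\partial x/\partial\lambda$ among walks that end at the same point $x$, and need no transversality assumption.
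\end{abstract}

\maketitle

\section{Introduction}

The entropy of a fractal distribution depends on the precision with which positions are measured. When the distribution is governed by a control parameter, a second precision enters, because the parameter cannot be set exactly. An anomaly at one parameter value is observable only through its effect on the surrounding values. It is therefore natural to ask how the two kinds of precision are related.

Random walks with shrinking steps are a simple setting for this question~\cite{KR}. If step $k$ equals $\pm\lambda^{-k}$, the endpoint has the stationary distribution of a linear autoregressive process with binary noise. Feigel and Morozov~\cite{FM} recently studied the entropy $S(\lambda,l)$ of this distribution, coarse-grained after $l$ steps, as a function of $\lambda$. They found a cusp-shaped local maximum at $\lambda=2$ and related it to models of cell division~\cite{Amir}.

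The same landscape has minima of a different nature. At the golden ratio $S(\lambda,l)$ decreases linearly in $l$~\cite{Garsia63,AZ}, whereas for almost every nearby $\lambda$ it remains bounded~\cite{Solomyak}. Narrow wells must therefore form as $l$ grows. What is their shape, and how many of them are there?

Here, we give the averaged shape of the wells and an upper bound on their number, for $\lambda$ in any compact subinterval of $(1,2)$. We show that the two precisions are interchangeable: the mean of the fully resolved entropy over a window of width $\lambda_0^{-l}$ around $\lambda_0$ equals $S(\lambda_0,l)+O(1)$, uniformly in $\lambda_0$ and $l$ (Theorem~\ref{th:mean}). On average, each well is thus logarithmic, like the potential of a point charge in the plane, and the charge is the dimension deficit of the distribution. Out of exponentially many windows at resolution $l$, only polynomially many contain a charge above a given threshold (Theorem~\ref{th:count}). Finally, the charge determines exactly which exponential moments of the entropy are locally finite (Theorem~\ref{th:exp}).

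\section{Preliminaries}
\label{sec:prelim}

Let $c_1,c_2,\dots$ be independent fair signs. The endpoint of the walk and its velocity are
\begin{equation}
X=X_\lambda=\sum_{k\ge1}c_k\lambda^{-k},\qquad
Y=\partial_\lambda X_\lambda=-\sum_{k\ge1}k\,c_k\lambda^{-k-1}.
\end{equation}
The law $\nu_\lambda$ of $X_\lambda$ is the Bernoulli convolution. As in Ref.~\cite{FM}, $S(\lambda,l)$ is the differential entropy obtained by keeping the first $l$ steps and replacing the rest by an independent uniform variable of half-width $\lambda^{-l}/(\lambda-1)$. We write $S(\lambda,\infty)$ for the differential entropy of $\nu_\lambda$ itself, which is $-\infty$ if $\nu_\lambda$ has no density. The dimension deficit is
\begin{equation}
D(\lambda)=1-\dim\nu_\lambda=-\lim_{l\to\infty}\frac{S(\lambda,l)}{l\ln\lambda}.
\label{eq:D}
\end{equation}
Here the entropy and Hausdorff dimensions coincide~\cite{FH}; our proofs use only the limit in Eq.~\eqref{eq:D}.

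Erd\H{o}s showed that $\nu_\lambda$ is singular when $\lambda\in(1,2)$ is a Pisot number~\cite{Erdos}, and Garsia's work gives $D(\lambda)>0$ there~\cite{Garsia63}. Singularity~\cite{OAI} and $D>0$~\cite{CFMZ} have recently been obtained for quartic Salem numbers as well. In the other direction, $\nu_\lambda$ has an $L^2$ density for almost every $\lambda\in(1,2)$~\cite{Solomyak}, and even outside a set of dimension zero~\cite{Shmerkin}. The set $\{D>0\}$ has packing dimension zero~\cite{Hochman} and consists of algebraic numbers~\cite{BV,Varju}. Recent preprints give a dimension formula for all self-similar measures on the line~\cite{KK,OAIdim} and an arithmetic criterion for the singularity of $\nu_\lambda$~\cite{OAI}.

Two earlier results are closest to ours. Peres and Schlag~\cite{PS} bounded Sobolev norms of $\nu_\lambda$ integrated over a fixed parameter interval. Restricting such a bound to a window of width $\epsilon$ costs a multiple of $\ln(1/\epsilon)$ in entropy, which is as large as the well itself. Theorem~\ref{th:mean} identifies the main term and leaves a bounded error. Wu~\cite[Theorem~1.4]{Wu} proved, for families satisfying a transversality condition, that the dimension jumps upward when the parameter leaves an exceptional value, and deduced that such values are countable. Our Lemma~\ref{lem:pair} is a counterpart of this repulsion at finite resolution, uniform in the parameter and free of the transversality condition. It leads to a polylogarithmic covering bound, which follows neither from countability nor from dimension zero.

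\textbf{Conventions.} We fix a compact interval $\Lambda\subset(1,2)$ of positive length, and all parameters lie in $\Lambda$. Unless stated otherwise, the positive constants $C$ and $b$, and those implied by $O(\cdot)$, depend only on $\Lambda$. They may change from line to line. The same applies to the constants in
\begin{equation}
\chi(\delta)=C\exp\bigl(-b\sqrt{\ln(1/\delta)}\bigr),\qquad 0<\delta\le1 .
\end{equation}
Note that $X_\lambda$ and its first two $\lambda$-derivatives are bounded by $C$. The average over $\lambda$ in an interval $I$ is written $\langle\cdot\rangle_I$.

\textbf{Elementary entropy bounds.} We use $H(\cdot)$ for discrete entropy and $\hd(\cdot)$ for differential entropy. For a bounded random vector $\xi$, let $H[\xi]=H(\lfloor\xi\rfloor)$. This changes by $O(1)$ under a translation, a bounded random perturbation, or a rescaling by a factor between $1/C$ and $C$. For independent uniform or logistic noise $N$ of unit scale,
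\begin{equation}
\hd(\xi+N)=H[\xi]+O(1),
\label{eq:noise}
\end{equation}
because the difference is $\hd(\xi+N\mid\lfloor\xi\rfloor)-H(\lfloor\xi\rfloor\mid\xi+N)$ and both terms are bounded. In particular, $S(\lambda,l)=H[\lambda^lX]-l\ln\lambda+O(1)$. It follows that
\begin{align}
S(\lambda,l)&=S(\lambda_0,l)+O(1) &&\text{if } |\lambda-\lambda_0|\le\lambda_0^{-l},\label{eq:near}\\
S(\lambda,L)&\le S(\lambda,l)+C &&\text{if } l\le L\le\infty.\label{eq:finer}
\end{align}

Any discrete variables $A,A_1,w$ satisfy
\begin{equation}
H(A)\ge H(A\mid w)+H(A_1)-H(A_1\mid w)-H(A_1\mid A),
\label{eq:split}
\end{equation}
since $H(A,A_1)\ge H(A_1)+H(A\mid A_1,w)$. Taking $A=\lfloor\lambda^{l+l'}X\rfloor$, $A_1=\lfloor\lambda^lX\rfloor$ and $w=(c_1,\dots,c_l)$ gives the familiar superadditivity~\cite{PSol}
\begin{equation}
S(\lambda,l+l')\ge S(\lambda,l)+S(\lambda,l')-C.
\label{eq:super}
\end{equation}
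By Fekete's lemma, the limit in Eq.~\eqref{eq:D} exists and
\begin{equation}
S(\lambda,l)\le-D(\lambda)\,l\ln\lambda+C.
\label{eq:fekete}
\end{equation}
Together with Eqs.~\eqref{eq:near} and \eqref{eq:finer}, this yields
\begin{equation}
S(\lambda,\infty)\le D(\lambda_0)\ln|\lambda-\lambda_0|+C\qquad(\lambda\ne\lambda_0).
\label{eq:upper}
\end{equation}
Thus a well is at least logarithmically deep. The difficulty is to bound the entropy from below.

\section{Methods}

\subsection{Smooth coarse-graining and roughness}

We replace the rectangular kernel by the logistic density $K(x)=1/[4\cosh^2(x/2)]$. It satisfies $e^{-|x|}/4\le K(x)\le e^{-|x|}$ and $-K'/K=\tanh(x/2)$, and its first three derivatives are bounded in modulus by $CK$. Let $N$ have density $K$ and be independent of the walk. For $\rho>0$, let $p$ be the density of $Z=X_\lambda+\rho N$, and set $\Sigma(\lambda,\rho)=\hd(Z)$. Then
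\begin{equation}
\Sigma(\lambda,\lambda^{-l})=S(\lambda,l)+O(1),\qquad
\Sigma(\lambda,0):=\lim_{\rho\to0}\Sigma(\lambda,\rho)=S(\lambda,\infty).
\label{eq:Sigma}
\end{equation}
The first relation follows from Eq.~\eqref{eq:noise}. The second holds because $\hd(Z)\ge\hd(X)$ and entropy is upper semicontinuous under weak convergence with converging second moments.

We define the score $s$ and the \emph{roughness} $J$, a rescaled Fisher information, by
\begin{equation}
s(z)=-\rho\,\frac{\partial_zp(z)}{p(z)}=\E[\tanh(N/2)\mid Z=z],\qquad
J(\lambda,\rho)=\E\,s(Z)^2=\E[\rho\,\partial_zs(Z)].
\label{eq:J}
\end{equation}
The last equality is an integration by parts. We need three properties.

\textbf{Roughness controls the entropy.} The density obeys $\partial_\rho p+\partial_z(p\,\E[N\mid Z=z])=0$. Hence $\partial\Sigma/\partial\ln\rho=\E[Ns(Z)]$. Since $\E N^2=\pi^2/3<4$,
\begin{equation}
\left|\frac{\partial\Sigma}{\partial\ln\rho}\right|\le2\sqrt{J(\lambda,\rho)}.
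\label{eq:slope}
\end{equation}

\textbf{Roughness is stable.} The bounds on $K$ give $|s|\le1$ and $|\rho\,\partial_zs|+|\rho^2\partial_z^2s|\le C$, whatever the law of $X$. If $X$ is perturbed by at most $t\rho$, with $t\le1$, then $p$ and $\rho\,\partial_zp$ change pointwise by at most $Ctp$. Therefore the function $s$ changes uniformly by at most $Ct$, and so do $J$ and $\E|s(Z)|$. For $t>1$ these last conclusions are trivial. Similarly, the derivatives of $p$ and $\rho\,\partial_zp$ with respect to $\ln\rho$ are bounded by $Cp\,\E[1+|N|\mid Z=z]$. Thus
\begin{equation}
|J(\lambda,\rho)-J(\tilde\lambda,\tilde\rho)|\le C\,\frac{|\lambda-\tilde\lambda|}{\rho}+C\left|\ln\frac{\rho}{\tilde\rho}\right|.
\label{eq:lip}
\end{equation}

\textbf{Roughness can only be lost.} Let $w=(c_1,\dots,c_m)$, and let $s_w$ be the score of the conditional law of $Z$ given $w$. Then $s_w(Z)=\E[\tanh(N/2)\mid Z,w]$, and self-similarity gives $\E\,s_w(Z)^2=J(\lambda,\lambda^m\rho)$. By orthogonality,
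\begin{equation}
\Gamma_m(\lambda,\rho):=J(\lambda,\lambda^m\rho)-J(\lambda,\rho)=\E\,[s_w(Z)-s(Z)]^2\ge0 .
\label{eq:loss}
\end{equation}
This is the Fisher-information form of the monotonicity of entropy across scales used in Ref.~\cite{BV}. Since $0\le J\le1$, the total loss is bounded:
\begin{equation}
\int_0^\infty\Gamma_m(\lambda,\rho)\,\frac{d\rho}{\rho}\le m\ln2 .
\label{eq:budget}
\end{equation}
Since $\lambda<2$, Eq.~\eqref{eq:loss} also gives
\begin{equation}
J^*(\lambda,\rho):=\sup_{\rho'\le\rho}J(\lambda,\rho')=\max_{\rho/2\le\rho'\le\rho}J(\lambda,\rho').
\label{eq:Jstar}
\end{equation}

\subsection{Joint distribution of position and velocity}

The continuity equation of Ref.~\cite{FM} involves the mean velocity of the walks that end at a given point. Our argument uses the spread around this mean. The pair $(X,Y)$ has a self-affine law, studied in Ref.~\cite{ShmAff}. We first show that it carries more entropy than any one-dimensional distribution can.

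\begin{lemma}
\label{lem:phase}
There is $\kappa>0$ such that $H[(X,Y)/\delta]\ge(1+5\kappa)\ln(1/\delta)-C$ for all $\lambda\in\Lambda$ and $0<\delta\le1$.
\end{lemma}

\begin{proof}
We claim that there are $\kappa_0,\delta_0>0$ such that any observation $A$ which determines $(X,Y)$ to within $\delta_0$ satisfies
\begin{equation}
\ln2-H(c_1\mid A)\ge(1+\kappa_0)\ln\lambda .
\label{eq:onebit}
\end{equation}

\textbf{Case $\lambda\ge1.6$.} With $z=1/\lambda$,
\[
4\lambda X+\lambda^2Y=3c_1+\sum_{k\ge2}(4-k)z^{k-1}c_k .
\]
The last sum has modulus at most $2z+z^2+z^4/(1-z)^2<2.73$. For small $\delta_0$, the observation therefore determines $c_1$. Equation~\eqref{eq:onebit} follows because $\max\Lambda<2$. This case is a simple form of Solomyak's transversality~\cite{Solomyak}.

\textbf{Case $\lambda\le1.6$.} We use linear regression. Put $a=1-z^2$ and
\[
\hat c=2a\lambda X+a^2\lambda^2Y=\sum_{k\ge1}(2a-a^2k)z^{k-1}c_k .
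\]
Summing the series gives $\E[c_1\hat c]=\E\,\hat c^{\,2}=1-z^4$, so that $\E(c_1-\hat c)^2=\lambda^{-4}$. The best predictor $\bar c=\E[c_1\mid A]$ thus has $u:=\E\,\bar c^{\,2}\ge1-\lambda^{-4}-C\delta_0$. Moreover,
\[
\ln2-H(c_1\mid A)=\E\sum_{n\ge1}\frac{\bar c^{\,2n}}{2n(2n-1)}\ge\frac u2+\frac{u^2}{12}.
\]
The function $u/2+u^2/12+\frac14\ln(1-u)$ is concave, vanishes at $u=0$, and exceeds $0.01$ at $u=1-1.6^{-4}$. It is therefore positive at $u=1-\lambda^{-4}$, where its last term is $-\ln\lambda$. Compactness of $\Lambda$ gives Eq.~\eqref{eq:onebit}.

Now let $(X^{(i)},Y^{(i)})$ be the pair built from the signs $c_{i+1},c_{i+2},\dots$. The vector $(X,Y)$ is a function of $c_1,\dots,c_i$ plus $\lambda^{-i}(X^{(i)},\,Y^{(i)}-iX^{(i)}/\lambda)$. Hence $\lfloor(X,Y)/\delta\rfloor$ and $c_1,\dots,c_i$ determine $(X^{(i)},Y^{(i)})$ to within $C(i+1)\lambda^i\delta$. By Eq.~\eqref{eq:onebit} and the chain rule, $H[(X,Y)/\delta]\ge(1+\kappa_0)k\ln\lambda$ whenever $Ck\lambda^k\delta\le\delta_0$. The largest such $k$ gives the lemma with $\kappa=\kappa_0/6$.
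\end{proof}

We need a local form of this bound, valid with high probability inside a strip of arbitrarily small width $\epsilon$. Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $\E'$ average over this copy only. Define the random variables
\begin{equation}
Q(\rho)=\E'\,e^{-|X'-X|/\rho},\qquad
Q(\rho,\delta)=\E'\bigl[e^{-|X'-X|/\rho}\,\mathbf 1\{|Y'-Y|\le\delta\}\bigr].
\end{equation}

\begin{lemma}
\label{lem:strip}
For all $\lambda\in\Lambda$ and $0<\epsilon,\delta\le1$,
\begin{equation}
\Prob\bigl\{Q(\epsilon\delta,\delta)>\delta^{1+2\kappa}Q(\epsilon)\bigr\}\le\chi(\delta).
\label{eq:strip}
\end{equation}
\end{lemma}

The point is that the bound does not depend on $\epsilon$, although the event involves a number of steps that diverges as $\epsilon\to0$. We obtain this uniformity by deleting steps at random.

Let $a_1,\dots,a_n\in\R^3$. Under $\Prob_\theta$, let $\omega_1,\dots,\omega_n$ be independent, each equal to $0$ with probability $\theta$ and to a fair sign otherwise. Let $B=\{k:\omega_k\ne0\}$. Let $\mathbf N$ be a vector of three independent logistic variables, independent of $\omega$. Set
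\begin{equation}
T=(V,W)=\sum_{k\le n}\omega_ka_k+\mathbf N\in\R\times\R^2,\qquad F=\ln f_B(W\mid V),
\label{eq:F}
\end{equation}
where $f_B$ is the conditional density of $W$ given $V$ and $B$. Note that $F\le0$, and that $F$, as a function of $(\omega,\mathbf N)$, does not depend on $\theta$. The next lemma is proved in Appendix~\ref{app:delete}.

\begin{lemma}
\label{lem:delete}
Let $0<\theta_0\le1/2$, $\kappa>0$ and $M\ge1$. Suppose that $\E_\theta F\le-\mu$ and $\E_\theta F^2\le9M^2$ for all $0\le\theta\le\theta_0$. Then
\[
\Prob_0\{F\ge-\mu+\kappa M\}\le Ce^{-b\sqrt M},
\]
where $C$ and $b$ depend only on $\theta_0$ and $\kappa$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
We may assume that $M=\ln(1/\delta)$ is large. Extend $\omega$ to an infinite independent sequence, and let $X_\omega,Y_\omega$ be the sums $X,Y$ with $\omega_k$ in place of $c_k$. Let $a_k$ be the coefficient of $\omega_k$ in
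\[
\left(\frac{X_\omega}{\epsilon},\ \frac{X_\omega}{2\epsilon\delta},\ \frac{Y_\omega}{\delta}\right),
\]
and choose $n$ so that $\sum_{k>n}|a_k|\le1$.

We first bound the mean of $F$. In this paragraph, entropies of $X_\omega$ and $Y_\omega$ are conditioned on the set of deleted steps and then averaged over it. By Eq.~\eqref{eq:noise},
\[
-\E_\theta F=H(A)-H[X_\omega/\epsilon]+O(1),\qquad
A=\bigl\lfloor\bigl(X_\omega/(\epsilon\delta),\,Y_\omega/\delta\bigr)\bigr\rfloor .
\]
Choose $k$ with $\lambda^{-k}\le\delta<\lambda^{1-k}$. Apply Eq.~\eqref{eq:split} with $w=(\omega_1,\dots,\omega_k)$ and $A_1=\lfloor(X_\omega,Y_\omega)/\delta\rfloor$. Since $\omega$ is stationary, $H(A\mid w)\ge H[X_\omega/\epsilon]-C$. This cancels the term that depends on $\epsilon$. Next, $H(A_1\mid A)\le C$. The steps after $k$ contribute $O(k\delta)$ to the position and velocity, so $H(A_1\mid w)\le C\ln k$. Finally, restoring the deleted signs among the first $k$ adds at most $\theta k\ln2$ to the averaged entropy, so
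\[
H(A_1)\ge H[(X,Y)/\delta]-\theta k\ln2-C\ln k .
\]
By Lemma~\ref{lem:phase}, there is $\theta_0>0$, depending only on $\Lambda$, such that $\E_\theta F\le-(1+4\kappa)M$ for $\theta\le\theta_0$ and large $M$.

For the second moment, compare $f_B$ with the conditional density
\[
g(W\mid V)=\tfrac12\delta^2\exp\bigl(-|2\delta W_1-V|-|\delta W_2|\bigr).
\]
We have $-\ln g=2M+O(1+|\mathbf N|)$. Also $\E_\theta[g/f_B]=1$, so $\ln(g/f_B)$ has an exponential upper tail. Since $0\le-F=-\ln g+\ln(g/f_B)$, we get $\|F\|_2\le2M+C\le3M$.

Lemma~\ref{lem:delete} now shows that, with no steps deleted, $F<-(1+3\kappa)M$ outside an event of probability $\chi(\delta)$. On the event $|\mathbf N|\le1$, the bounds on $K$ show that the density of $T$ at the sampled point is at least $Q(\epsilon\delta,\delta)/C$, while that of $V$ is at most $CQ(\epsilon)$. There we have $Q(\epsilon\delta,\delta)\le Ce^FQ(\epsilon)$. This event has a fixed positive probability and is independent of the walk, so Eq.~\eqref{eq:strip} follows.
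\end{proof}

\subsection{Decay of roughness in a parameter window}

In a small window, $X_{\lambda+\epsilon t}/\epsilon\approx X/\epsilon+tY$. Changing the parameter thus amounts to projecting a planar distribution in a varying direction. By Lemma~\ref{lem:strip}, this distribution locally has dimension greater than one, so most of its projections are smooth. The Fourier calculation in Appendix~\ref{app:project} makes this precise.

\begin{lemma}
\label{lem:decay}
For every interval $I\subset\Lambda$ and $0<\delta\le1$, we have $\langle J(\lambda,\delta|I|)\rangle_I\le\chi(\delta)$.
\end{lemma}

To sum this bound over scales, fix $I$ and regard $\lambda\in I$ as a uniform random variable. Let $\rho_n=2^{-n}|I|$, and let $I_n(\lambda)$ be the closed dyadic subinterval of length $\rho_n$ that contains $\lambda$. Define
\begin{equation}
d_n(\lambda)=\max_{\tilde\lambda\in I_n(\lambda)}\sqrt{J^*(\tilde\lambda,\rho_n)} .
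\end{equation}
The sequence $d_n$ is nonincreasing, and Eq.~\eqref{eq:slope} gives
\begin{equation}
|\Sigma(\lambda,\rho)-\Sigma(\lambda,\rho_n)|\le2\sum_{i\ge n}d_i(\lambda),\qquad0\le\rho\le\rho_n .
\label{eq:sumd}
\end{equation}
By Eqs.~\eqref{eq:lip} and \eqref{eq:Jstar}, $J\ge d_n^2/2$ on a fraction at least $d_n^4/C$ of the box $I_n\times[\rho_n/2,\rho_n]$. Hence $d_n^6$ is at most $C$ times the mean of $J$ over this box. Lemma~\ref{lem:decay} and Jensen's inequality then yield
\begin{equation}
\langle d_{n+k}\rangle_{I_n}\le Ce^{-b\sqrt k}
\end{equation}
for all $k\ge0$ and every dyadic interval $I_n$.

For $0<\eta\le1$, put $e_i=\min(d_i,\eta)$ and $\Omega(\eta)=\sum_{k\ge0}\min(\eta,Ce^{-b\sqrt k})$. Then $\langle\sum_{i\ge n}e_i\rangle_{I_n}\le\Omega(\eta)$, and $\Omega(\eta)\to0$ as $\eta\to0$. We now use Khasminskii's argument~\cite{Khas}. Each $e_i$ is almost everywhere constant on dyadic intervals of generation $i$. Summing repeatedly over the largest index therefore gives
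\[
\Bigl\langle\Bigl(\sum_ie_i\Bigr)^j\Bigr\rangle_I\le j!\sum_{i_1\le\dots\le i_j}\langle e_{i_1}\cdots e_{i_j}\rangle_I\le j!\,\Omega(\eta)^j .
\]
Consequently,
\begin{equation}
\Bigl\langle\exp\Bigl(\frac1{2\Omega(\eta)}\sum_{i\ge0}\min(d_i,\eta)\Bigr)\Bigr\rangle_I\le2 .
\label{eq:khas}
\end{equation}

\subsection{Repulsion between nearby parameters}

We next compare two individual parameters. If one of them is rough at a scale comparable to their distance, then one of them must lose roughness near that scale.

\begin{lemma}
\label{lem:pair}
For every $\eta>0$ there are $t,\sigma,\epsilon_0\in(0,1)$ and an integer $m$, depending only on $\eta$ and $\Lambda$, with the following property. Suppose that $\lambda$ and $\tilde\lambda=\lambda+\Delta\lambda$ lie in $\Lambda$, that $0<|\Delta\lambda|\le\epsilon_0$, and that $|\Delta\lambda|/t\le\rho\le2|\Delta\lambda|/t$. If $J(\tilde\lambda,\rho)\ge\eta$, then
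\[
\max\{\Gamma_m(\lambda,\rho),\Gamma_m(\tilde\lambda,\rho)\}\ge\sigma .
\]
\end{lemma}

\begin{proof}
Let $Z=X_\lambda+\rho N$ and $\tilde Z=X_{\tilde\lambda}+\rho N$ use the same signs and the same noise, and let $s$ and $\tilde s$ be their scores. Given $w=(c_1,\dots,c_m)$, the difference $X_{\tilde\lambda}-X_\lambda$ is constant up to an error $\rho\tau_m$, where $\tau_m=\sum_{k>m}k(\min\Lambda)^{-k-1}$. Stability of the score gives $|\tilde s_w(\tilde Z)-s_w(Z)|\le C\tau_m$. By Eq.~\eqref{eq:loss},
\begin{equation}
\E|\tilde s(\tilde Z)-s(Z)|\le\gamma:=\sqrt{\Gamma_m(\lambda,\rho)}+\sqrt{\Gamma_m(\tilde\lambda,\rho)}+C\tau_m .
\label{eq:gamma}
\end{equation}

Resample the signs and the noise, independently given $Z$, and mark the new variables with a star. Since $Z^*=Z$, Eq.~\eqref{eq:gamma} gives $\E|\tilde s(\tilde Z^*)-\tilde s(\tilde Z)|\le2\gamma$. On the other hand, the two walks separate when the parameter changes:
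\[
u:=\frac{\tilde Z^*-\tilde Z}{\rho}=\frac{\Delta\lambda}{\rho}\bigl[Y^*-Y+O(\Delta\lambda)\bigr],\qquad|u|\le Ct .
\]

We claim that $\Prob\{|Y^*-Y|\le\delta\}\le\chi(\delta)$ for $\rho\le\delta\le1$. By Bayes' formula, the probability conditioned on the original signs and noise is at most $4e^{2|N|}Q(\rho,\delta)/Q(\rho)$. Divide the line into cells of length $\rho$. Since $Q(\rho)$ is at least $e^{-1}$ times the mass of the cell containing $X$,
\[
\E\,\frac{Q(\rho/\delta)}{Q(\rho)}\le e\sum_{\text{cells}}\ \sup_{x\in\text{cell}}\E'\,e^{-\delta|X'-x|/\rho}\le\frac C\delta .
\]
Thus $Q(\rho/\delta)\le\delta^{-1-\kappa}Q(\rho)$ outside an event of probability $C\delta^\kappa$. Lemma~\ref{lem:strip} with $\epsilon=\rho/\delta$ then gives $Q(\rho,\delta)\le\delta^\kappa Q(\rho)$ outside an event of probability $\chi(\delta)$. Finally, $e^{2|N|}\le\delta^{-\kappa/2}$ outside an event of probability $2\delta^{\kappa/4}$. This proves the claim.

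If $\epsilon_0$ is small in terms of $t$ and $\delta$, then $\rho\le\delta$, and $|Y^*-Y|>\delta$ implies $|u|\ge t\delta/4$. On that event we use Taylor's formula,
\[
|\rho\,\partial_z\tilde s(\tilde Z)|\le\frac{|\tilde s(\tilde Z^*)-\tilde s(\tilde Z)|}{|u|}+C|u| ,
\]
and elsewhere we use $|\rho\,\partial_z\tilde s|\le C$. The last expression in Eq.~\eqref{eq:J} yields
\[
\eta\le J(\tilde\lambda,\rho)\le\frac{8\gamma}{t\delta}+Ct+\chi(\delta).
\]
Choose $t$ and $\delta$ so that the last two terms sum to at most $\eta/2$. Then $\gamma\ge\eta t\delta/16$. Choose $m$ so that the term $C\tau_m$ in Eq.~\eqref{eq:gamma} is at most $\eta t\delta/32$. The lemma follows with $\sigma=(\eta t\delta/64)^2$.
\end{proof}

Each parameter has a bounded amount of roughness to lose, so it can take part in such losses at only a bounded number of scales. This limits the number of rough parameters.

\begin{lemma}
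\label{lem:count}
For every $\eta>0$ there is a constant $\mathcal A$, depending only on $\eta$ and $\Lambda$, such that for $0<\rho\le1$ every $\rho$-separated subset of $\{\lambda\in\Lambda:J^*(\lambda,\rho)\ge\eta\}$ has at most $[2+\log_2(1/\rho)]^{\mathcal A}$ points.
\end{lemma}

\begin{proof}
Take $t,\sigma,\epsilon_0,m$ from Lemma~\ref{lem:pair}. It suffices to count the points in an interval of length $\epsilon_0$. Let $\mathcal N(\lambda)$ be the set of integers $0\le n\le\log_2(1/\rho)$ such that $\Gamma_m(\lambda,\rho')\ge\sigma$ for some $\rho'\in[2^{-n-1}/t,\,2^{1-n}/t]$. The function $\Gamma_m$ is nonnegative and $C$-Lipschitz in $\ln\rho'$. Equation~\eqref{eq:budget} therefore bounds $|\mathcal N(\lambda)|$ by an integer $k\le Cm/\sigma^2$.

Suppose that two points $\lambda,\tilde\lambda$ of the subset have distance in $(2^{-n-1},2^{-n}]$. By Eq.~\eqref{eq:Jstar}, $J(\tilde\lambda,\rho')\ge\eta$ for some $\rho'\in[|\Delta\lambda|/t,\,2|\Delta\lambda|/t]$. Lemma~\ref{lem:pair} gives $n\in\mathcal N(\lambda)\cup\mathcal N(\tilde\lambda)$.

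Group the points according to the set $\mathcal N(\lambda)$. There are at most $[2+\log_2(1/\rho)]^k$ groups. Within one group, all distances lie in at most $k$ dyadic ranges. Such a set has at most $2^k$ points, by induction on $k$: bisecting its convex hull removes the largest range from each half.
\end{proof}

\section{Results}

Our first result equates uncertainty in the parameter with coarse-graining in space.

\begin{theorem}
\label{th:mean}
Let $\Lambda\subset(1,2)$ be a compact interval. There is a constant $C$ with the following property. Let $I\subset\Lambda$ be any interval, let $\lambda_0\in I$, and define the integer $l$ by $\lambda_0^{-l-1}<|I|\le\lambda_0^{-l}$. Then, for every $l\le L\le\infty$,
\begin{equation}
\Bigl\langle\exp\bigl(|S(\lambda,L)-S(\lambda_0,l)|/C\bigr)\Bigr\rangle_I\le2 .
\label{eq:mean}
\end{equation}
In particular, $|\langle S(\lambda,\infty)\rangle_I-S(\lambda_0,l)|\le C$.
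\end{theorem}

\begin{proof}
For $\lambda\in I$, the ratio $\lambda^{-l}/|I|$ lies between two positive constants. Equations~\eqref{eq:near}, \eqref{eq:Sigma}, \eqref{eq:slope} and \eqref{eq:sumd} give
\[
|S(\lambda,L)-S(\lambda_0,l)|\le C+2\sum_{i\ge0}d_i(\lambda).
\]
Apply Eq.~\eqref{eq:khas} with $\eta=1$, and use Jensen's inequality to absorb the additive constant into a larger $C$.
\end{proof}

Thus $S(\cdot,\infty)$ has bounded mean oscillation on $\Lambda$, even where it is unbounded. The shape of the wells follows. For any $\lambda_0\in(1,2)$,
\begin{equation}
\frac1{2\epsilon}\int_{\lambda_0-\epsilon}^{\lambda_0+\epsilon}S(\lambda,L)\,d\lambda
=-\bigl[D(\lambda_0)+o(1)\bigr]\min\Bigl\{\ln\frac1\epsilon,\ L\ln\lambda_0\Bigr\}
\label{eq:well}
\end{equation}
as the minimum tends to infinity. Indeed, if $\lambda_0^{-L}\le\epsilon$ we combine Theorem~\ref{th:mean} with Eq.~\eqref{eq:D}, and otherwise we use Eq.~\eqref{eq:near} in its place. The averaged well has logarithmic walls, cut off at a width of order $\lambda_0^{-L}$. Conversely, the case $L=\infty$ recovers the dimension at \emph{every} parameter from the entropies of the densities at almost all nearby parameters.

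If $\lambda_0$ is a Pisot number, the error in Eq.~\eqref{eq:well} is bounded by a constant depending on $\lambda_0$. To see this, recall that distinct endpoints of $l$-step walks are then at least a constant times $\lambda_0^{-l}$ apart~\cite[Lemma~1.51]{Garsia62}. Hence $S(\lambda_0,l)+l\ln\lambda_0$ differs by a bounded amount from the discrete entropy of the $l$-step endpoint, which is subadditive in $l$. This gives the lower bound matching Eq.~\eqref{eq:fekete}. For example, at the golden ratio $\varphi$ the dimension is $0.995713\ldots$~\cite{AZ}, and
\begin{equation}
\frac1{2\epsilon}\int_{\varphi-\epsilon}^{\varphi+\epsilon}S(\lambda,\infty)\,d\lambda=D(\varphi)\ln\epsilon+O(1),\qquad D(\varphi)\approx0.004287 .
\end{equation}

Our second result bounds the number of windows in which the entropy is still falling at resolution $l$.

\begin{theorem}
\label{th:count}
Let $\Lambda\subset(1,2)$ be a compact interval and let $\eta>0$. There is a constant $\mathcal A$ such that, for every $l\ge2$, each of the sets
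\[
\{\lambda\in\Lambda:S(\lambda,2l)\le S(\lambda,l)-\eta l\}
\qquad\text{and}\qquad
\{\lambda\in\Lambda:\dim\nu_\lambda\le1-\eta\}
\]
can be covered by at most $l^{\mathcal A}$ intervals $[\lambda_i-\lambda_i^{-l},\lambda_i+\lambda_i^{-l}]$ with $\lambda_i\in\Lambda$.
\end{theorem}

\begin{proof}
By enlarging $\mathcal A$, we may assume that $l$ is large. Divide $\Lambda$ into $l$ equal pieces. On each piece $\lambda^{-l}$ varies by a bounded factor; let $\rho$ be its minimum there. Equations~\eqref{eq:Sigma} and \eqref{eq:slope} give
\[
S(\lambda,l)-S(\lambda,2l)\le C+2l\ln2\,\sqrt{J^*(\lambda,\rho)},\qquad
D(\lambda)\le2\sqrt{J^*(\lambda,\rho)} .
\]
Within the piece, both sets therefore lie in $\{J^*(\cdot,\rho)\ge\eta^2/4\}$. Choose a maximal $\rho$-separated subset of each as the centers, and apply Lemma~\ref{lem:count}.
\end{proof}

The logarithmic law cannot hold pointwise in general. For instance, Pisot numbers accumulate at $\varphi$, and $S(\lambda,\infty)=-\infty$ at each of them. Our last result shows that such secondary wells are too sparse to alter the exponential moments: $e^{-qS}$ has the same integrability threshold as $|\lambda-\lambda_0|^{-qD(\lambda_0)}$.

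\begin{theorem}
\label{th:exp}
Let $\lambda_0\in(1,2)$ and $q>0$. The function $\lambda\mapsto e^{-qS(\lambda,\infty)}$ is integrable on some neighborhood of $\lambda_0$ if and only if
\begin{equation}
q\,(1-\dim\nu_{\lambda_0})<1 .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\Lambda$ with $\lambda_0$ in its interior. If $qD(\lambda_0)\ge1$, the integral diverges by Eq.~\eqref{eq:upper}.

Otherwise, choose $D'>D(\lambda_0)$ and $a>1$ with $aqD'<1$. Let $a'=a/(a-1)$. By Eqs.~\eqref{eq:D} and \eqref{eq:near}, there are an integer $l_0$ and an interval $I$ around $\lambda_0$ on which $S(\lambda,l_0)-C\ge-D'l_0\ln\lambda$, where $C$ is the constant of Eq.~\eqref{eq:super}. Iterating Eq.~\eqref{eq:super} gives
\[
\Sigma(\lambda,\rho)\ge D'\ln\rho-C'\qquad(\lambda\in I,\ 0<\rho\le1).
\]
Here and below, $C'$ may depend on all the choices made in this proof.

Take $\eta$ so small that $4a'q\,\Omega(\eta)\le1$. Let $n(\lambda)$ be the first $n$ with $d_n(\lambda)<\eta$. A dyadic interval on which $d_n\ge\eta$ contains a point with $J^*(\cdot,\rho_n)\ge\eta^2$. By Lemma~\ref{lem:count}, the fraction of $I$ on which $n(\lambda)>n$ is at most $C'(n+1)^{\mathcal A}2^{-n}$. Hence $2^{aqD'n(\lambda)}$ is integrable on $I$. By Eq.~\eqref{eq:sumd} and the monotonicity of $d_i$,
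\[
e^{-qS(\lambda,\infty)}\le C'\,2^{qD'n(\lambda)}\exp\Bigl(2q\sum_{i\ge0}\min(d_i,\eta)\Bigr)
\]
for almost every $\lambda\in I$. The factor $2^{qD'n(\lambda)}$ lies in $L^a(I)$, and the exponential lies in $L^{a'}(I)$ by Eq.~\eqref{eq:khas}. H\"older's inequality completes the proof.
\end{proof}

The threshold is $q\approx233$ at the golden ratio. At the tribonacci number, where the dimension is $0.980409\ldots$~\cite{GKT}, it is $q\approx51$.

Theorem~\ref{th:exp} also gives the probability of finding a very low entropy at a randomly chosen parameter. If $D_\Lambda=\sup_\Lambda D$ is positive, then
\begin{equation}
\lim_{y\to\infty}\frac1y\ln\bigl|\{\lambda\in\Lambda:S(\lambda,\infty)<-y\}\bigr|=-\frac1{D_\Lambda}.
\label{eq:tail}
\end{equation}
The lower bound follows from Eq.~\eqref{eq:upper}. For the upper bound, compactness shows that $e^{-qS}$ is integrable on $\Lambda$ for every $q<1/D_\Lambda$, and Markov's inequality applies.

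\section{Discussion and Conclusion}

We have described the wells in the entropy landscape of unbiased walks with shrinking steps for $1<\lambda<2$. The dimension deficit $D(\lambda_0)$ sets both the averaged profile of a well and its exponential integrability threshold, as a point charge does for a logarithmic potential. For a system whose contraction ratio is constant in time but uniformly uncertain over a window of width $\epsilon$, resolving positions below the scale $\epsilon$ lowers the mean entropy by only a bounded amount.

The mechanism is the spread of velocities. Walks that end at the same point move apart when $\lambda$ changes, which blurs the structure of the distribution below the scale $|\Delta\lambda|$. For $\lambda\ge2$ the endpoint almost surely determines the whole walk, and this mechanism is absent. Our estimates therefore do not reach the dyadic maximum of Ref.~\cite{FM}.

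The results have several limitations. We do not control the constants as $\Lambda$ approaches $1$ or $2$, and we have not evaluated them. The wells are shallow: at $l=25$, the leading term $Dl\ln\lambda$ is about $0.05$ at the golden ratio and $0.3$ at the tribonacci number. The bounded corrections may therefore matter at numerically accessible resolutions. We also do not determine which parameters have $D>0$, or the optimal exponent in Theorem~\ref{th:count}.

It would be interesting to know whether the bounded error in Theorem~\ref{th:mean} becomes asymptotically periodic in $\ln|I|$ for windows centered at a Pisot number. Another question is how far the results extend to biased or multi-valued steps. The main ingredient needed there is an analogue of Lemma~\ref{lem:phase}.

\appendix

\section{Concentration by random deletion of steps}
\label{app:delete}

Here we prove Lemma~\ref{lem:delete}. The proof combines three known ideas. Revealing a small random fraction of the variables to control correlations is the pinning method of Montanari~\cite{Montanari}. Comparing a log-probability with its value after one summand is omitted was used by Eberhard and Varj\'u~\cite{EV} to bound a variance. Discounting rare large increments is the idea behind Talagrand's $L^1$--$L^2$ inequality~\cite{Talagrand}. In this appendix, $C$ depends only on $\theta_0$.

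\textbf{Derivative in the deletion probability.} Let $0<\beta\le1/4$ be a small constant chosen below. Put $\alpha=\beta/\sqrt M$ and $U(\theta)=\E_\theta e^{\alpha F}$. Let $\omega^k$ be $\omega$ with its $k$th coordinate set to zero, and define
\[
x_k=F(\omega^k,\mathbf N)-F(\omega,\mathbf N).
\]
If $k\notin B$, then $x_k=0$. If $k\in B$, conditioning on $\omega_k$ is the same as deleting step $k$ and translating. So $e^{F(\omega^k,\mathbf N)}$ is the conditional density of $W$ given $V$, $B$ and $\omega_k$, evaluated at the sampled point. Bayes' formula gives
\[
e^{x_k}=\frac{\Prob(\omega_k\mid V,W,B)}{\Prob(\omega_k\mid V,B)},
\]
where both probabilities are those of the sampled sign. Summing over the two signs, and bounding the numerator by one for the second relation, we obtain
\begin{equation}
\E_\theta[e^{-x_k}\mid T,B]=1,\qquad\E_\theta\,e^{x_k^+}\le2,
\label{eq:bayes}
\end{equation}
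where $x^+=\max(x,0)$.

Differentiating the product measure gives $(1-\theta)U'(\theta)=\sum_k\E_\theta[e^{\alpha F}(e^{\alpha x_k}-1)]$. Since $F$ is a function of $(T,B)$, Eq.~\eqref{eq:bayes} turns this into
\begin{equation}
(1-\theta)U'(\theta)=\sum_k\E_\theta\bigl[e^{\alpha F}\psi(x_k)\bigr],\qquad
\psi(x)=e^{\alpha x}-1+\alpha(e^{-x}-1)\ge0 .
\label{eq:russo}
\end{equation}
In particular, $U$ is nondecreasing. By Jensen's inequality, $-3\alpha M\le\ln U\le0$ on $[0,\theta_0]$. By the mean value theorem, we can fix $\theta\in[\theta_0/2,\theta_0]$ such that
\begin{equation}
U'(\theta)\le C\alpha M\,U(\theta).
\label{eq:theta}
\end{equation}

We will use the elementary inequality
\begin{equation}
(e^{\alpha x/2}-1)^2\le\tfrac12\alpha\,(1+x^+)\,\psi(x).
\label{eq:elem}
\end{equation}
For $x\le0$, the left side is at most $\alpha^2x^2/4$, while $\psi(x)\ge\alpha x^2/2$. For $x>0$, the left side is at most $\frac14\alpha^2x\int_0^xe^{\alpha y}dy$ by the Cauchy--Schwarz inequality. Chebyshev's inequality for increasing functions then gives the required bound
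\[
\psi(x)\ge\alpha\int_0^xe^{\alpha y}(1-e^{-y})\,dy\ge\frac{\alpha x}{2(1+x)}\int_0^xe^{\alpha y}\,dy .
\]

\textbf{Fixing the noise.} The terms in Eq.~\eqref{eq:russo} are nonnegative. Hence there is a value $\mathbf N=\mathbf n$, with $|\mathbf n|\le1$, at which the average of their sum over $\omega$ is at most $CU'(\theta)$. From now on we fix this value, and $\E$ averages over $\omega$ alone. Put $g=e^{\alpha F/2}$. Since $|K'|\le K$, the function $F$ is $2$-Lipschitz in $\mathbf N$ for the $\ell^1$ norm. Therefore
\begin{equation}
U(\theta)\le C\,\E g^2,\qquad\E\,e^{x_k^+}\le C,\qquad\E F\le-\mu+C,\qquad\E F^2\le CM^2 .
\label{eq:fixed}
\end{equation}
Writing $g_k(\omega)=g(\omega^k)$, we obtain from Eqs.~\eqref{eq:russo}--\eqref{eq:fixed}
\begin{equation}
\sum_k\E\,\frac{(g-g_k)^2}{1+x_k^+}\le C\alpha\,U'(\theta)\le C\beta^2\,\E g^2 .
\label{eq:dirichlet}
\end{equation}

\textbf{A weighted variance inequality.} Let $\nabla_k$ subtract from a function its average over $\omega_k$. The $\nabla_k$ are commuting orthogonal projections. Every value of $\omega_k$ has probability at least $\theta_0/2$, so the product logarithmic Sobolev inequality $\Ent(\phi^2)\le C\sum_j\E(\nabla_j\phi)^2$ holds. We combine it with the entropy inequality $\E[y\phi^2]\le\Ent(\phi^2)+\E\phi^2\ln\E e^y$, valid for any function $y$ (see Ref.~\cite{BLM} for both). Taking $y=x_k^+$ and $\phi=\nabla_ku$, and using Eq.~\eqref{eq:fixed}, we find for every function $u$ that
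\begin{equation}
\sum_k\E\bigl[(1+x_k^+)(\nabla_ku)^2\bigr]\le C\sum_{j,k}\E(\nabla_j\nabla_ku)^2=C\,\E\Bigl(\sum_k\nabla_ku\Bigr)^2 .
\label{eq:lsi}
\end{equation}
The symmetric operator $\sum_k\nabla_k$ annihilates only the constants. We may therefore choose $u$ with $\sum_k\nabla_ku=g-\E g$. Since $g_k$ does not depend on $\omega_k$,
\[
\Var g=\sum_k\E[(g-g_k)\nabla_ku]\le\Bigl(\sum_k\E\,\frac{(g-g_k)^2}{1+x_k^+}\Bigr)^{1/2}(C\Var g)^{1/2},
\]
by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:lsi}. With Eq.~\eqref{eq:dirichlet}, this gives $\Var g\le C\beta^2\,\E g^2$.

\textbf{The tail bound.} For small $\beta$, Chebyshev's inequality shows that $g^2\ge\frac14\E g^2$ outside an event of probability $C\beta^2$. Outside that event, $F\ge(\ln U(\theta)-C)/\alpha$, and this lower bound is negative. The event itself contributes at least $-C\beta M$ to $\E F$, by the Cauchy--Schwarz inequality. Comparing with $\E F\le-\mu+C$, we find
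\[
\ln U(0)\le\ln U(\theta)\le\alpha(-\mu+C\beta M)+C .
\]
Choose $\beta$ so that also $C\beta\le\kappa/2$. Markov's inequality gives
\[
\Prob_0\{F\ge-\mu+\kappa M\}\le U(0)\,e^{\alpha(\mu-\kappa M)}\le Ce^{-\beta\kappa\sqrt M/2},
\]
which proves Lemma~\ref{lem:delete}.

\section{Averaging over projections}
\label{app:project}

Here we prove Lemma~\ref{lem:decay}, following Kaufman's Fourier approach to projections~\cite{Kaufman}. Write $I=[\lambda_0,\lambda_0+\epsilon]$ and $\rho=\delta\epsilon$. We may assume that $\delta$ is small.

\textbf{Linearization.} It suffices to treat the case $\epsilon\le\delta^2$, that is, $\epsilon\le\rho^{2/3}$. Otherwise, cut $I$ into equal pieces of length $\epsilon'\in[\rho^{2/3}/2,\rho^{2/3}]$. For these pieces $\delta'=\rho/\epsilon'\le2\delta^{1/3}$, which only changes the constants in $\chi$.

Let $X,Y$ be taken at $\lambda_0$. For $0\le t\le1$, we have $X_{\lambda_0+\epsilon t}=X+\epsilon tY+O(\delta\rho)$. Let $\mathfrak m$ be the law of $(X/\epsilon,Y)$, let $\pi_t(x,y)=x+ty$, and let $\phi_\delta(x)=\delta^{-1}K'(x/\delta)$. Since $J\le\E|s(Z)|$, stability gives
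\begin{equation}
J(\lambda_0+\epsilon t,\rho)\le\|(\pi_t\mathfrak m)*\phi_\delta\|_1+C\delta .
\label{eq:linear}
\end{equation}

\textbf{Decomposition into strips.} Remove from $\mathfrak m$ the exceptional event of Lemma~\ref{lem:strip}, which depends only on $(X,Y)$. This changes the norm in Eq.~\eqref{eq:linear} by at most $\chi(\delta)$. Let $\mathfrak m_n$ be the remaining measure restricted to the strip $n\le x<n+1$, and put $q_n=\E\,e^{-|X/\epsilon-n|}$. Then $\sum_nq_n\le C$, and $\mathfrak m_n$ has mass at most $eq_n$. If a square $R$ of side $\delta$ contains a retained point of this strip, then at that point
\[
\mathfrak m_n(R)\le e\,Q(\epsilon\delta,\delta)\le e\,\delta^{1+2\kappa}Q(\epsilon)\le e^2\delta^{1+2\kappa}q_n .
\]
Summing over a grid of such squares, we get
\begin{equation}
\sum_R\mathfrak m_n(R)^2\le C\delta^{1+2\kappa}q_n^2 .
\label{eq:squares}
\end{equation}

\textbf{Fourier estimate.} The transform of $K$ is $\pi\zeta/\sinh(\pi\zeta)$, so $|\hat\phi_\delta(\zeta)|^2/|\zeta|\le C\delta e^{-2\delta|\zeta|}$. Plancherel's theorem and the substitution $\boldsymbol\zeta=(\zeta,t\zeta)$ give
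\begin{align*}
\int_0^1\|(\pi_t\mathfrak m_n)*\phi_\delta\|_2^2\,dt
&\le C\delta\int_{\R^2}|\hat{\mathfrak m}_n(\boldsymbol\zeta)|^2e^{-\delta|\boldsymbol\zeta|}\,d\boldsymbol\zeta\\
&\le\frac C\delta\iint\Bigl(1+\frac{|\xi-\xi'|^2}{\delta^2}\Bigr)^{-3/2}d\mathfrak m_n(\xi)\,d\mathfrak m_n(\xi')\\
&\le\frac C\delta\sum_R\mathfrak m_n(R)^2\le C\delta^{2\kappa}q_n^2 .
\end{align*}
In the last line we used $2\mathfrak m_n(R)\mathfrak m_n(R')\le\mathfrak m_n(R)^2+\mathfrak m_n(R')^2$, the summability of the kernel over the grid, and Eq.~\eqref{eq:squares}.

The measure $\pi_t\mathfrak m_n$ is supported in an interval of bounded length. At distances greater than one from this interval, its convolution with $\phi_\delta$ has $L^1$ norm at most $Ce^{-1/\delta}q_n$. The Cauchy--Schwarz inequality therefore gives
\[
\int_0^1\|(\pi_t\mathfrak m_n)*\phi_\delta\|_1\,dt\le C\delta^\kappa q_n .
\]
Summing over $n$ and inserting the result into Eq.~\eqref{eq:linear} proves Lemma~\ref{lem:decay}.

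\end{document}
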